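\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Two Exponential Queues in Tandem With Network-Wide Breakdowns: Exact Age of Information and a Hypertranscendental Sojourn Time Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational transforms have recently been proposed for the sojourn time and the age of information (AoI) in a tandem of two exponential queues with Poisson updates, infinite buffers, and Markovian network-wide breakdowns. This paper determines how far such closed forms can go. We first solve the model on its whole stability region, expressing both transforms and the average AoI through the Riemann map of an explicit planar domain. We then prove that, in every stable system with a positive failure rate, the sojourn time transform is hypertranscendental: it satisfies no algebraic differential equation. It therefore cannot be built from algebraic, elementary, or elliptic functions by finitely many arithmetic operations, compositions, inversions, and indefinite integrations. In the same systems the AoI transform is never rational. For fixed arrival rate, service rates, and availability, it is also hypertranscendental for all but countably many repair rates.
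\end{abstract}

\section{Introduction}
A monitor that tracks a remote process is only as useful as its latest update is recent. If that update was generated at time $u(t)$, the age of information (AoI) at time $t$ is $\Delta(t)=t-u(t)$, and its long-run mean is the average AoI (AAoI)~\cite{Kaul,Yates}. For single first-come first-served (FCFS) queues, the Laplace--Stieltjes transform (LST) of the AoI is explicit in many cases~\cite{Inoue}.

Less is known for several hops. The peak AoI of two-node tandems was derived in~\cite{Chiariotti}, the AAoI of non-preemptive tandems was studied in~\cite{Kam}, and~\cite{Miguelez} gave bounds for longer M/M/1 lines. Server failures have been added to single queues~\cite{Kumar23} and to parallel servers~\cite{Parallel}. Certain networks with simultaneous breakdowns retain a product form~\cite{Sommer}, so one may hope for explicit AoI formulas in unreliable tandems as well.

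Senthil Kumar, Dadlani, and Tabassum~\cite{SDT} considered two exponential nodes that fail and recover together while the sensor keeps sampling. They stated rational LSTs for the sojourn time and the AoI in their Theorem~1 and Eq.~(9). Their derivation removes two unknown boundary functions with one substitution. In the functional equation~\eqref{FE} below, however, the coefficients of these functions vanish together at only one point. This raises the question of whether a more elaborate closed form can be correct. For their two-node model, we prove the following.
\begin{enumerate}
\item[(i)] In every stable system, both LSTs and the AAoI are explicit in terms of one conformal map (Theorem~\ref{exact}).
\item[(ii)] If the failure rate is positive, the sojourn time LST satisfies no algebraic differential equation (Theorem~\ref{sojourn}).
\item[(iii)] If the failure rate is positive, the AoI LST is not rational. For fixed arrival rate, service rates, and availability, it satisfies no algebraic differential equation, except possibly at countably many repair rates (Theorem~\ref{age}).
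\end{enumerate}

Part (i) uses the classical boundary value method~\cite{FIM,CB}. It has been applied to reliable queues in series~\cite{Blanc} and, closest to our setting, to a coupled-processor tandem with global breakdowns~\cite{Dimitriou}. For quadrant walks with nearest-neighbor steps, the kernel curve has genus at most one. In genus one, the conformal map of the method does satisfy an algebraic differential equation~\cite{BBR}, and hypertranscendence of counting series has been proved by difference Galois theory~\cite{DHRS}. Here the updates that accumulate during a repair act as unbounded steps, and the curve has genus two, so these results do not apply.

We work instead with the orbit of a walk with large steps, introduced in~\cite{BBM} and given a Galois structure in~\cite{BH}. We ask whether a whole family of compositions can satisfy one differential equation, an idea from iteration theory~\cite{BR,BB}, and we answer with an argument of Hurwitz~\cite{Hurwitz}. We know of no earlier hypertranscendence result for an AoI distribution.

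\section{System Model and Assumptions}
Updates arrive as a Poisson process of rate $\lambda>0$. They pass through two FCFS nodes with infinite buffers and exponential service times of rates $\mu_1$ and $\mu_2$. The network fails at rate $\alpha\ge0$, whether busy or idle, and repairs are exponential with rate $\gamma>0$. During a repair both servers halt, arrivals continue, and no packet is lost. Arrivals, service requirements, and breakdowns are independent. This is the model of~\cite[Sec.~III]{SDT}.

Let $\eta=\gamma/(\alpha+\gamma)$ be the availability. We call the time spent in the up state \emph{operational time}. On this clock the system is a reliable tandem with compound Poisson input of mean rate $\lambda/\eta$. Queues in series are stable when each has load below one~\cite{Loynes}, so the system is stable if
\begin{equation}\label{stab}
\lambda<\eta\min(\mu_1,\mu_2).
\end{equation}
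Conversely, flow balance in a stationary system gives
\begin{equation}\label{flow}
0<\Pr[\text{network up, node $j$ empty}]=\eta-\lambda/\mu_j,\qquad j=1,2.
\end{equation}
We assume~\eqref{stab} throughout. The stationary LSTs of the sojourn time and the AoI are $W^*(s)$ and $\Delta^*(s)$, and the AAoI is $\Delta$.

For any fixed arrival times, the law of the output of initially empty exponential queues in series does not depend on their order~\cite{Weber}. Applying this in operational time, conditionally on arrivals and breakdowns, shows that $W^*$ and $\Delta^*$ are symmetric in $\mu_1,\mu_2$. We therefore assume $\mu_1\ge\mu_2$.

\begin{definition}
A meromorphic function $f$ is \emph{differentially algebraic} (D-algebraic) if $P(s,f,f',\dots,f^{(n)})=0$ for some nonzero complex polynomial $P$. Otherwise it is \emph{hypertranscendental}.
\end{definition}

Equivalently, $f$ is D-algebraic when the field $\C(s,f,f',\dots)$ is finitely generated over $\C$. Algebraic, elementary, Bessel, and elliptic functions are D-algebraic. The class is closed under arithmetic operations, composition, inversion, indefinite integration, and analytic continuation; see~\cite{Rubel}.

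\section{Exact AoI of the Unreliable Two-Node Tandem}
Let $q_i(n,k)$ be the stationary probability of $n$ packets at node~1 and $k$ at node~2, with the network up ($i=0$) or down ($i=1$). Put $\Pi_i(z_1,z_2)=\sum_{n,k}q_i(n,k)z_1^nz_2^k$, and define
\[
m=\mu_1\mu_2,\qquad h(s)=s+\frac{\alpha s}{\gamma+s},\qquad b(s)=\mu_1+\mu_2+h(s),
\]
\begin{equation}\label{Psi}
\Psi(p)=b\bigl(\lambda(1-m/p)\bigr)=c_0-\frac{c_1}{p}-\frac{c_2}{p-p_0},
\end{equation}
where
\[
c_0=b(\lambda),\qquad c_1=\lambda m,\qquad c_2=\frac{\alpha\gamma\lambda m}{(\gamma+\lambda)^2},\qquad p_0=\frac{\lambda m}{\gamma+\lambda}<m.
\]
We use the variables $x=\mu_2/z_2$ and $y=\mu_1z_2/z_1$, so that $xy=m/z_1$. The balance equations of the down states give $\Pi_1=\alpha\Pi_0/(\gamma+\lambda(1-z_1))$. Those of the up states then give, for $0<|z_1|,|z_2|\le1$,
\begin{equation}\label{FE}
[\Psi(xy)-x-y]\,\Pi_0(z_1,z_2)=(\mu_1-y)\Pi_0(0,z_2)+(\mu_2-x)\Pi_0(z_1,0).
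\end{equation}
The central unknown is
\[
g(x)=\frac{\Pi_0(0,\mu_2/x)}{(x-\mu_1)(x-\mu_2)},\qquad |x|>\mu_2 .
\]
Whenever $x+y=\Psi(xy)$, $|x|>\mu_2$, $|xy|\ge m$, and $x,y\ne\mu_1$, equation~\eqref{FE} yields
\begin{equation}\label{ker}
g(x)=-\frac{\Pi_0(m/(xy),0)}{(x-\mu_1)(y-\mu_1)}.
\end{equation}

Since $0<h'(s)\le1/\eta$ for $s\ge0$, condition~\eqref{stab} gives $0<\Psi'(p)<\mu_2m/p^2$ for $p\ge m$. Hence
\begin{equation}\label{der}
\Psi'(p)<1/\mu_1\quad\text{and}\quad\sqrt p\,\Psi'(p)<1\qquad(p\ge m).
\end{equation}
Thus $2r-\Psi(r^2)$ has positive derivative on $[\sqrt m,\infty)$. As $\Psi(m)=\mu_1+\mu_2$, it has exactly one zero $x_*$ there. For equal rates $x_*=\mu_1$. Otherwise~\eqref{der} gives $\Psi(\mu_1^2)<2\mu_1$, so $\sqrt m<x_*<\mu_1$. Define
\begin{equation}\label{dom}
D=\{x\in\C:\ |x|>x_*,\ 2\operatorname{Re}x>\Psi(|x|^2)\}.
\end{equation}

The boundary $\Gamma$ of $D$ in the Riemann sphere consists of $x_*$, $\infty$, and two conjugate points on each circle $|x|=r>x_*$. It is a regular analytic Jordan curve. At finite points this follows from~\eqref{der}. At infinity its equation in $w=1/x$ is $w+\bar w=|w|^2\Psi(|w|^{-2})$, which is regular at $w=0$.

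By symmetry, there is a conformal map $\omega$ of $D$ onto the right half-plane that maps $(x_*,\infty)$ increasingly onto $(0,\infty)$. It extends conformally across $\Gamma$. The involution $S(x)=\omega^{-1}(-\omega(x))$ is defined near $\Gamma$ and equals $\bar x$ on $\Gamma$. Therefore $x+S(x)=\Psi(xS(x))$.

\begin{lemma}\label{glem}
The function $g$ is meromorphic near $\overline D$, and
\begin{equation}\label{g}
g(x)=\frac{C\,(\eta-\lambda/\mu_2)}{\omega(x)^2-\omega(\mu_1)^2},\qquad
C=\begin{cases}\dfrac{2\omega(\mu_1)\omega'(\mu_1)}{\mu_1-\mu_2},&\mu_1>\mu_2,\\[2mm]
\omega'(\mu_1)^2,&\mu_1=\mu_2.\end{cases}
\end{equation}
In particular, $g\circ S=g$, and $g$ maps $D$ conformally onto the complement of the arc $g(\Gamma)$ in the sphere.
\end{lemma}
\begin{proof}
Taking $y=\bar x$ in~\eqref{ker} shows that $g$ is real on $\Gamma\setminus\{x_*\}$. It is also real on the real axis and vanishes at infinity. Its only singularity in $\overline D$ is $\mu_1$. This is a simple interior pole if $\mu_1>\mu_2$. For equal rates it is a boundary point, near which $|g(x)|\le|x-\mu_1|^{-2}$.

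By reflection, $g\circ\omega^{-1}$ is an even rational function vanishing at infinity. It has simple poles at $\pm\omega(\mu_1)$ in the first case, at most a double pole at $0$ in the second, and no other poles. This proves~\eqref{g} up to a constant factor.

The factor is fixed by $\Pi_0(0,\mu_2/\mu_1)=\eta-\lambda/\mu_2$. For equal rates this identity is~\eqref{flow}. Otherwise, \eqref{FE} at $(x,y)=(\mu_1,\mu_2)$ gives $\Pi_0(0,\mu_2/\mu_1)=\Pi_0(1,0)$, and~\eqref{flow} applies again.
\end{proof}

For $s>0$, put
\[
d(s)=h(s+\lambda)-h(s),\qquad
\xi(s)=\frac12\left(b(s)+\sqrt{b(s)^2+\frac{4\lambda m}{s-\lambda}}\right)\quad(s\ne\lambda).
\]
Then $\xi(s)$ is a root of $x^2-\Psi(p)x+p$ with $p=\lambda m/(\lambda-s)$, and it lies in $\overline D$. Indeed, $\xi(s)>b(s)$ if $s>\lambda$, and $\xi(s)\in\Gamma$ if $p\ge x_*^2$. If $m<p<x_*^2$, then~\eqref{der} gives $x_*+p/x_*<\Psi(p)$, so $\xi(s)>x_*$.

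\begin{theorem}\label{exact}
Assume~\eqref{stab} and $\mu_1\ge\mu_2$, and let $g$ be given by~\eqref{g}. For $s>0$,
\begin{align}
W^*(s)&=\frac{m\,h(s)}{s-\lambda}\,g(\xi(s)),\label{W}\\
\Delta^*(s)&=W^*(s)-\frac{m\,h(s)}{s\,b(s)d(s)+\lambda m}
\left[b(s)d(s)\,g(b(s))+\frac{\lambda W^*(s+\lambda)}{h(s+\lambda)}\right],\label{A}
\end{align}
where~\eqref{W} is read as a limit at $s=\lambda$. With $q_0(0,0)=\lim_{x\to\infty}x^2g(x)$, the AAoI is
\begin{equation}\label{mean}
\Delta=-\frac{dW^*}{ds}\Big|_{s\to0}+\frac{(\mu_1+\mu_2)h(\lambda)\,g(\mu_1+\mu_2)+q_0(0,0)}{\eta\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a tagged packet.} Start in stationarity at time $0$. Let $a(t)$ be the operational time in $[0,t]$, and let $R(v)=\inf\{t:a(t)>v\}$. Then $R(v)-R(0)$ is a subordinator with Laplace exponent $h$. Let $U_j\ge0$ be the operational time needed for the packets present at time $0$ to clear node $j$.

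Place behind them a packet generated at time $T\ge0$ with service requirements $H_1,H_2$. It departs at time
\[
R\bigl(\max\{a(T),V\}+H_1+H_2\bigr),\qquad V=\max\{U_1,U_2-H_1\}.
\]
For $T=0$ this has the law of the sojourn time, since Poisson arrivals see time averages. For an independent exponential $T$ of rate $\lambda$ it has the law of the stationary AoI. The reason is that $\Delta(t)>t$ exactly when the first packet generated after time $0$ has not departed by time $t$; compare~\cite{Champati}.

Let $M(u,\nu)=\E[e^{-uR(V)-\nu(H_1+H_2)}]$, so that $W^*(s)=M(s,h(s))$. The two departure times agree when $T\le R(V)$. Otherwise an extra delay is inserted at the up instant $R(V)$. It lasts until the packet has been generated and the network is up. By memorylessness and a first-step analysis, its LST $\chi$ satisfies
\[
(s+\lambda+\alpha)\chi=\lambda+\alpha\,\frac{\gamma\chi+\lambda\gamma/(\gamma+s)}{s+\lambda+\gamma}.
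\]
Thus $\chi=1-h(s)/h(s+\lambda)$, and
\begin{equation}\label{AM}
\Delta^*(s)=W^*(s)-\frac{h(s)}{h(s+\lambda)}M(s+\lambda,h(s)).
\end{equation}

\emph{Step 2: the draining system.} Stop all arrivals at time $0$. Let $\widehat\Pi_i(z_1,z_2)$ be the Laplace transform in time, at $u>0$, of the resulting time-dependent generating function. Define $\hat g$ from $\widehat\Pi_0$ as $g$ was defined from $\Pi_0$.

In the definition of $M$ we may replace $e^{-uR(V)}$ by $h(u)\int_V^\infty e^{-uR(v)}dv$. The event $V\le v$ says that node~1 is empty at operational time $v$, and that the $k$ packets then at node~2 finish within a further $H_1$. Given the state $(0,k)$, the expectation of $e^{-\nu(H_1+H_2)}$ on this event is
\[
\frac{m}{(\mu_1+\nu)(\mu_2+\nu)}\left(\frac{\mu_2}{\mu_1+\mu_2+\nu}\right)^k .
\]
Summing over $k$ and integrating over $v$ gives
\begin{equation}\label{M}
M(u,\nu)=m\,h(u)\,\hat g(\mu_1+\mu_2+\nu).
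\end{equation}

\emph{Step 3: computing $\hat g$.} Write $u_1=\lambda(1-z_1)$. Eliminating $\widehat\Pi_1$ from the forward equations gives
\[
[b(u)-x-y]\widehat\Pi_0=(\mu_1-y)\widehat\Pi_0(0,z_2)+(\mu_2-x)\widehat\Pi_0(z_1,0)+\frac{h(u)-h(u_1)}{u-u_1}\Pi_0 .
\]
Take $u>\lambda$ with $b(u)>2\mu_1$, and set $y=b(u)-x$, so that $z_1=m/(x(b(u)-x))$. On the line $\operatorname{Re}x=b(u)/2$ we have $|z_1|,|z_2|<1$. There, substituting~\eqref{FE} into the last term gives
\[
\Phi(x):=(u-u_1)\hat g(x)-g(x)=-\frac{(u-u_1)\widehat\Pi_0(z_1,0)-\Pi_0(z_1,0)}{(x-\mu_1)(y-\mu_1)}.
\]
Hence $\Phi(x)=\Phi(b(u)-x)$ on this line.

By its definition, $\Phi$ is analytic on $\operatorname{Re}x\ge b(u)/2$ apart from at most a simple pole at $b(u)$, and it vanishes at infinity. The symmetry extends it to a rational function, which must be a constant multiple of $z_1$. At $x=\xi(u)$ we have $u_1=u$, and this determines the constant. We obtain
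\[
\hat g(x)=\frac{g(x)+\lambda z_1\,g(\xi(u))/(u-\lambda)}{u-\lambda+\lambda z_1}.
\]
Letting $x\to b(u)$ in~\eqref{M} proves~\eqref{W} for large $s$. Taking $u=s+\lambda$ and $x=b(s)$, so that $z_1=m/(b(s)d(s))$, turns~\eqref{AM} into~\eqref{A} for large $s$.

Both identities extend analytically to all $s>0$. For~\eqref{W}, note that by~\eqref{ker} the function $g(\xi(s))$ agrees on $(0,2\lambda)$ with a function meromorphic in $|s-\lambda|<\lambda$. Finally, \eqref{W} gives $W^*(\lambda)=h(\lambda)q_0(0,0)/\lambda$. Differentiating~\eqref{A} at $0$, where $h(0)=0$ and $h'(0)=1/\eta$, gives~\eqref{mean}.
\end{proof}

\section{Hypertranscendence of the Sojourn Time Transform}
In this section and the next, $\alpha>0$, so $c_2>0$. Clearing denominators in $x+y=\Psi(xy)$ gives the symmetric polynomial
\[
K(x,y)=(x+y-c_0)\,xy\,(xy-p_0)+c_1(xy-p_0)+c_2xy,
\]
which is cubic in $y$. With $p=xy$, the curve $K=0$ becomes $(x-y)^2=\Psi(p)^2-4p$.

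The numerator of the right side has degree five, and its zeros are real and distinct. On $(0,p_0)$, $\Psi$ runs from $-\infty$ to $+\infty$, so it crosses both $-2\sqrt p$ and $2\sqrt p$. It crosses both again in $(p_0,x_*^2)$, because it starts at $-\infty$ and exceeds $2\sqrt p$ just to the left of $x_*^2$. The fifth zero is $x_*^2$. The curve is therefore irreducible, and its compact Riemann surface $\mathcal K$ has genus two.

We use two classical facts about compact Riemann surfaces of genus at least two~\cite{FK}. Every holomorphic map from $\C$ to such a surface is constant, and its automorphism group is finite.

Let $\mathcal W$ be the set of Puiseux series $w(x)$ at $x=\infty$ that can be reached by a chain
\[
x=w_0,\ w_1,\ \dots,\ w_n=w,\qquad K(w_{j-1},w_j)=0 .
\]
These series are algebraic. They are nonconstant because $K(0,y)=-c_1p_0\neq0$, so that $K(\cdot,y)$ is a nonzero polynomial for every constant $y$.

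\begin{lemma}\label{words}
No nonzero polynomial $P(x,w,w',\dots,w^{(r)})$ vanishes for every $w\in\mathcal W$.
\end{lemma}
\begin{proof}
By the implicit function theorem, the three roots of $K(x,\cdot)$ are meromorphic at $x=\infty$, with
\[
y_1=c_0-x+O(x^{-2}),\qquad -\frac{c_1}{y_2}=x^2-\Bigl(c_0+\frac{c_2}{p_0}\Bigr)x+O(1),\qquad y_3=\frac{p_0}{x}+O(x^{-2}).
\]
It follows that $-c_1/(y_2\circ y_1)=x^2-(c_0-c_2/p_0)x+O(1)$. Since $c_2>0$, we have $y_2\circ y_1\ne y_2$.

Put $\tau=y_3^{-1}\circ y_2$. By the symmetry of $K$, it belongs to $\mathcal W$. It has a double pole at infinity, and $\tau\circ y_1\ne\tau$. B\"ottcher's theorem~\cite[Thm.~9.1]{Milnor} gives a germ $B$ with a simple pole at infinity such that $B\circ\tau=B^2$. Write
\[
B\circ y_1=-B\cdot(1+\varepsilon(B)),
\]
where $\varepsilon$ is holomorphic and zero at infinity. It is not identically zero, since $\tau\circ y_1\neq\tau$. Let $k\ge1$ be its order of vanishing. Define $\psi_n$ by
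\[
B\circ\psi_n=B\cdot\bigl(1+\varepsilon(B^{2^n})\bigr)^{1/2^n}.
\]
With powers of $\tau$ denoting iterates, we have
\[
\tau^{n+1}\circ\psi_n=\tau\circ y_1\circ\tau^n,\qquad
\psi_n(x)=x\bigl(1+\kappa_nx^{-k2^n}+\cdots\bigr),\quad\kappa_n\ne0 .
\]
Chains can be reversed and concatenated, so the first identity gives $\psi_n\in\mathcal W$. Substituting $\psi_n$ into a chain then gives $w\circ\psi_n\in\mathcal W$ for every $w\in\mathcal W$.

We finish as in~\cite{Hurwitz}. Suppose $P$ exists, and choose it of least total degree. Then for some $w\in\mathcal W$ the series $P_j=\partial P/\partial w^{(j)}$, evaluated at $w$, are not all zero. The difference $\delta=w\circ\psi_n-w$ is nonzero, with leading exponent $-\ell$, where $\ell\to\infty$ as $n\to\infty$. Since $P$ vanishes at both $w$ and $w+\delta$,
\begin{equation}\label{lin}
\sum_jP_j\,\delta^{(j)}=O(x^{\ell_0-2\ell})
\end{equation}
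for some $\ell_0$ independent of $n$.

Let $\ell_1=\max_j(\deg P_j-j)$, where $\deg$ is the leading exponent. Let $\beta_j$ be the coefficient of $x^{\ell_1+j}$ in $P_j$. Up to a nonzero factor, the coefficient of $x^{\ell_1-\ell}$ on the left of~\eqref{lin} is
\[
\sum_j\beta_j(-\ell)(-\ell-1)\cdots(-\ell-j+1).
\]
This is a nonzero polynomial in $\ell$, which contradicts~\eqref{lin} for large $n$.
\end{proof}

The next lemma turns this into a criterion. Below, derivations vanish on $\C$ and embeddings fix $\C$. A derivation of $F$ extends uniquely to the algebraic closure $\overline F$.

\begin{lemma}\label{crit}
Let $F$ be a finitely generated field over $\C$ with a derivation $\partial$, and let $x\in F$ satisfy $\partial x\ne0$. Suppose an embedding $j:F\to\overline F$ commutes with $\partial$ and satisfies $K(x,j(x))=0$. Then $K(x,\cdot)$ is reducible over $F$.
\end{lemma}
\begin{proof}
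Suppose it is irreducible. Let $i:F\to\overline F$ be an embedding that commutes with $\partial$, and let $y$ be any root of $K(i(x),\cdot)$. By irreducibility, $i$ extends to $\overline F$ so as to send $j(x)$ to $y$. The extension commutes with $\partial$, and $i\circ j$ sends $x$ to $y$.

Identify the algebraic closure of $\C(x)$ in $\overline F$ with the algebraic Puiseux series. On this subfield $(\partial x)^{-1}\partial=d/dx$. By induction along chains, each $w\in\mathcal W$ equals $i(x)$ for an embedding $i$ that commutes with $\partial$.

The domain $F\otimes_\C F$ has finite transcendence degree and carries the derivation $\nabla=(\partial x\otimes1)^{-1}(\partial\otimes1+1\otimes\partial)$. Hence some nonzero polynomial $P$ vanishes at
\[
\bigl(x\otimes1,\ 1\otimes x,\ \nabla(1\otimes x),\ \dots,\ \nabla^r(1\otimes x)\bigr).
\]
Applying the homomorphisms $f_1\otimes f_2\mapsto f_1\,i(f_2)$ shows that $P$ vanishes on all of $\mathcal W$. This contradicts Lemma~\ref{words}.
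\end{proof}

\begin{lemma}\label{irr}
The cubic $K(x,\cdot)$ is irreducible over $F=\C(x,g,g',\dots)$.
\end{lemma}
\begin{proof}
\emph{Step 1: no point of $\mathcal K$ has both coordinates in $D$.} Such a point would have $|p|>x_*^2$. For real $p\ge x_*^2$ both coordinates lie on $\Gamma$. It remains to consider the simply connected set $\Omega=\{|p|>x_*^2\}\setminus[x_*^2,\infty)$, on which the two roots of $x^2-\Psi(p)x+p$ are holomorphic.

Suppose a root $x$ lies on $\Gamma$ for some $p\in\Omega$. Subtract $x+\bar x=\Psi(|x|^2)$ from $x+p/x=\Psi(p)$, and divide by $(p-|x|^2)/x$. This gives
\[
1=x\left[\frac{c_1}{p|x|^2}+\frac{c_2}{(p-p_0)(|x|^2-p_0)}\right].
\]
Since $|x|\ge x_*$ and $|p|>x_*^2$, the right side has modulus at most $x_*\Psi'(x_*^2)<1$, a contradiction. Each root therefore lies in $D$ either for all $p\in\Omega$ or for none. For negative $p$ one root is negative, so that root never lies in $D$.

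\emph{Step 2: a covering with at most two branch points.} Suppose the cubic is reducible. Then its root $S$ has degree at most two over $F$. The elements of $F_1=F(S)$ are meromorphic on a fixed thin collar $N$ of $\Gamma$ with $S(N)=N$. Composition with $S$ preserves $F_1$, because $g\circ S=g$, $S\circ S=\mathrm{id}$, and $S'\in\C(x,S)$.

Let $\mathcal A$ be the component of $\{x\in D\}\subset\mathcal K$ that contains the points $(x,S(x))$ with $x\in N\cap D$. Elements of $F_1$ extend meromorphically to $\mathcal A$, with $S$ extending as $y$. As $y$ satisfies an equation of degree at most two over $F$, the branched covering $x:\mathcal A\to D$ has degree at most two. If the degree is two, its deck transformation $\iota$ preserves $F_1$, since $y+y\circ\iota\in F$.

Distinct points with the same $p$ have the form $(x,y)$ and $(y,x)$. By Step~1, $p$ is injective on $\mathcal A$, so $\mathcal A$ is planar. A double covering of a disc with three or more branch points has positive genus. Hence our covering has at most two branch points.

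\emph{Step 3: a map from $\C$ to $\mathcal K$.} Glue $N$ to $\mathcal A$ along $N\cap D$, and call the resulting surface $\mathcal A'$. By Lemma~\ref{glem}, $G=g(x)$ maps $\mathcal A'$ onto the sphere with local degree at most two. Its critical values are the two ends of $g(\Gamma)$ and the images of the branch points. Choose a set $Q$ of exactly four points containing them.

For $v\notin Q$, let $F_v$ be the set of germs $f\circ G^{-1}$ at $v$, with $f\in F_1$. This set does not depend on the local inverse chosen. Indeed, the points of a fiber of $G$ are linked by $S$ and, when it exists, $\iota$, and both maps preserve $G$ and $F_1$.

Let $e$ be an elliptic function of order two with critical values $Q$. It takes each value in $Q$ only with multiplicity two. Every point of $\C$ therefore lies in a disc on which $e=G\circ L$ for a holomorphic map $L$ into $\mathcal A'$. At each point $\zeta$ of this disc with $e(\zeta)\notin Q$, the germs in $F_{e(\zeta)}\circ e$ are exactly those of the functions $f\circ L$ with $f\in F_1$. These functions are meromorphic on the whole disc.

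Such germs thus continue meromorphically along every path in $\C$, and they are single-valued by the monodromy theorem. Applied to $x$ and $y$, this gives a nonconstant holomorphic map $\C\to\mathcal K$. That is impossible in genus two.
\end{proof}

\begin{theorem}\label{sojourn}
If $\alpha>0$ and~\eqref{stab} holds, then $W^*$ is hypertranscendental.
\end{theorem}
\begin{proof}
Suppose $W^*$ is D-algebraic. Since $\xi$ is algebraic and nonconstant, \eqref{W} shows that $g$ is D-algebraic. Then $F=\C(x,g,g',\dots)$ is finitely generated. Give it the derivation $\partial=d/dg$. Because $g\circ S=g$, the embedding $f\mapsto f\circ S$ of $F$ into $F(S)$ commutes with $\partial$. It sends $x$ to the root $S$ of $K(x,\cdot)$. Lemma~\ref{crit} now contradicts Lemma~\ref{irr}.
\end{proof}

\section{Nature of the AoI Transform}
Formula~\eqref{A} involves $g$ at three different arguments, so Theorem~\ref{sojourn} does not exclude cancellation. We isolate the first term by continuing $\Delta^*$ around a branch point.

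Let $p_1\in(p_0,x_*^2)$ be the solution of $\Psi(p)=2\sqrt p$. The real points of $\mathcal K$ with $x,y>0$ and $xy>p_0$ are those with $p\in[p_1,x_*^2]$. They form an analytic circle $\mathcal O$, which we parametrize by $\theta\in\R/\mathbb Z$ through
\[
p=\tfrac12(x_*^2+p_1)+\tfrac12(x_*^2-p_1)\cos2\pi\theta,\qquad x>y\ \text{ for }0<\theta<\tfrac12 .
\]
Thus $\theta=0$ is the point $(x_*,x_*)$, and $\theta\mapsto-\theta$ exchanges $x$ and $y$.

For fixed $x>0$, the function $y\mapsto x+y-\Psi(xy)$ has positive second derivative on $(p_0/x,\infty)$ and tends to $+\infty$ at both ends. Each $(x,y)\in\mathcal O$ therefore has a companion $(x,\tilde y)\in\mathcal O$ given by the other zero, counted with multiplicity. The companion is determined analytically by
\begin{equation}\label{comp}
1=x\left[\frac{c_1}{p\tilde p}+\frac{c_2}{(p-p_0)(\tilde p-p_0)}\right],\qquad\tilde p=x\tilde y>p_0 .
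\end{equation}
The two zeros coincide exactly when $1-x\Psi'(xy)=0$. This happens only at the maximum and the minimum of $x$ on $\mathcal O$, because intermediate values of $x$ are taken at two distinct points.

Since $x$ increases at $\theta=0$ and decreases at $\theta=\frac12$, the maximum is at some $\theta_+\in(0,\frac12)$ and the minimum at some $\theta_-\in(\frac12,1)$. Let $\rho:\R\to\R$ be the lift of the companion map that fixes $\theta_+$. It is a decreasing analytic involution with $\rho(\theta+1)=\rho(\theta)-1$ and $\rho(\theta_-)=\theta_--1$. Put
\[
\phi(\theta)=\rho(-\theta).
\]
This map is increasing and commutes with $\theta\mapsto\theta+1$. A fixed point would have $x=y$ and be its own companion, which is impossible. As $\phi(0)>0$, we have $\phi(\theta)>\theta$ everywhere.

\begin{lemma}\label{rot}
We have $\phi^2(0)<1<\phi^3(0)$. Moreover, for fixed $\lambda,\mu_1,\mu_2$, and $\eta<1$ satisfying~\eqref{stab}, only countably many $\gamma$ make $\phi^n(0)$ an integer for some $n\ge1$.
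\end{lemma}
\begin{proof}
By~\eqref{der}, $1-x\Psi'(xy)>0$ at $\theta=0$, and hence on $(\theta_--1,\theta_+)$. The companion $(x_*,y_*)$ of $(x_*,x_*)$ thus has $y_*<x_*$. Its parameter $\theta_*=\phi(0)=-\phi^{-1}(0)$ lies in $(0,\frac12)$. This gives $\phi(0)<1+\phi^{-1}(0)$, and so $\phi^2(0)<1$.

The point $(y_*,x_*)$ has parameter $1-\theta_*$. Equation~\eqref{comp} at $\theta=0$ gives
\begin{equation}\label{sign}
1-y_*\Psi'(x_*y_*)=\frac{c_2}{x_*y_*-p_0}\left[\frac1{x_*-p_0/x_*}-\frac1{x_*-p_0/y_*}\right]<0 .
\end{equation}
Hence $1-\theta_*<\theta_-$, and
\[
\phi^2(0)=1+\rho(1-\theta_*)>\theta_->1+\phi^{-1}(0).
\]
Applying $\phi$ gives $\phi^3(0)>1$.

Now fix $\lambda,\mu_1,\mu_2,\eta$. The coefficients in~\eqref{Psi} are analytic in $1/\gamma\in[0,\infty)$. At $1/\gamma=0$ we have $p_0=0$ and $c_2>0$. The numerator of $\Psi^2-4p$ is then a cubic with three simple zeros, so the construction of $\mathcal O$ and $\phi$ extends continuously to this value. There the right side of~\eqref{sign} vanishes, so $1-\theta_*=\theta_-$ and $\phi^3(0)=1$.

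By~\eqref{comp}, the coordinates of the point with parameter $\phi^n(0)$ are analytic in $1/\gamma$, as is $x_*$. Suppose that for some $n$ this point equals $(x_*,x_*)$ for uncountably many $\gamma$. Then it does so for all $\gamma$, and by continuity $\phi^n(0)$ is a constant integer $k\ge1$. The value at $1/\gamma=0$ forces $n=3k$. For finite $\gamma$, however, $\phi^3(0)>1$ gives $\phi^{3k}(0)>k$, a contradiction.
\end{proof}

\begin{theorem}\label{age}
If $\alpha>0$ and~\eqref{stab} holds, then the continuation of $\Delta^*$ has a branch point, so $\Delta^*$ is not rational. For fixed $\lambda,\mu_1,\mu_2$, and $\eta\in(0,1)$ satisfying~\eqref{stab}, with $\alpha=\gamma(1-\eta)/\eta$, the transform $\Delta^*$ is hypertranscendental for all but countably many $\gamma>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: continuation along $\mathcal O$.} Put $G(\theta)=g(x(\theta))$ near $[0,\theta_+]$. It is even near $0$, where $y=S(x)$, and it is $\rho$-invariant near $\theta_+$. Since $\phi(-\theta_+)=\theta_+$, the interval $[0,\theta_+]$ is a fundamental domain for the group generated by $\theta\mapsto-\theta$ and $\rho$. Thus $G$ extends to an invariant function, meromorphic near $\R$.

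By~\eqref{g}, $G$ is injective on $[0,\theta_+]$. The orbit of $0$ is $\{\phi^n(0):n\in\mathbb Z\}$, which omits $1$ by Lemma~\ref{rot}. Hence $G(0)\ne G(1)$, and
\[
J(\theta)=G(\theta)-G(1-\theta)
\]
is not identically zero. The invariance of $G$ gives
\begin{equation}\label{odd}
J(1-\theta)=J(1+\rho(\theta))=-J(\theta).
\end{equation}
In particular, $J^2$ is nonconstant.

\emph{Step 2: the branch point.} As $\theta$ runs from $0$ to $\frac12$, the variable $s=\lambda(1-m/p)$ decreases to $s_1=\lambda(1-m/p_1)$. Since $G$ is even, it is meromorphic in $s$ at $\theta=0$. By~\eqref{W}, the formula $W^*(s)=m\,h(s)G(\theta)/(s-\lambda)$ therefore continues $W^*$ meromorphically along $(s_1,\infty)$.

Likewise, the identity $g(x(\theta))=G(\theta)$ on $(\theta_--1,0]$ continues $g$ along $(x(\theta_-),\infty)$. On $\mathcal O$ we have $b(s)=x+y>x(\theta_-)$, and $b$ is increasing on $[s_1,\infty)$. Hence both $g(b(s))$ and $W^*(s+\lambda)$ are meromorphic along $[s_1,\infty)$, including the endpoint.

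A small loop around $s_1$ replaces $\theta$ by $1-\theta$. By~\eqref{A}, the two resulting branches of $\Delta^*$ differ by $m\,h(s)J(\theta)/(s-\lambda)\not\equiv0$. This proves the first claim.

\emph{Step 3: hypertranscendence.} Suppose $\Delta^*$ is D-algebraic. Then so is the difference of its two branches, and hence $f=J^2$ is D-algebraic as a function of $x$. The field $F=\C(x,f,df/dx,\dots)$ of meromorphic functions near $\R$ is therefore finitely generated. Put $\partial=d/df$ and $F_1=F(y)$.

By~\eqref{odd}, the substitution $\theta\mapsto1-\theta$ commutes with $\partial$. It fixes $f$ and exchanges $x$ and $y$, so it preserves $F_1$. Lemma~\ref{crit} shows that $y$ has degree at most two over $F$. The substitution $\theta\mapsto1+\rho(\theta)$ fixes $F$ pointwise. It sends $y$ to a conjugate over $F$, so it too preserves $F_1$.

Both substitutions preserve the algebraic closure of $\C(x,y)$ in $F_1$. Since $F_1$ is finitely generated, this closure is a finite extension of $\C(x,y)$. It is the function field of a surface that covers $\mathcal K$ and thus has genus at least two. The composition of the two substitutions therefore has finite order on it.

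That composition acts on $\mathcal O$ as $\phi$. Hence some power $\phi^n$ with $n\ge1$ fixes both coordinate functions, and $\phi^n(0)$ is an integer. By Lemma~\ref{rot}, this happens for only countably many $\gamma$.
\end{proof}

\section{Examples and Discussions}
The failure-free case gives a check on Lemma~\ref{glem}. For $\alpha=0$, the product form gives
\[
g(x)=\frac{q_0(0,0)\,x}{(x-\lambda)(x-\mu_1)(x-\mu_2)},\qquad q_0(0,0)=\Bigl(1-\frac\lambda{\mu_1}\Bigr)\Bigl(1-\frac\lambda{\mu_2}\Bigr).
\]
The imaginary part of $q_0(0,0)/g(x)$ is $\operatorname{Im}x\,[2\operatorname{Re}x-\Psi(|x|^2)]$, which vanishes on $\Gamma$ as required. Formula~\eqref{mean} becomes
\[
\Delta=\frac1{\mu_1-\lambda}+\frac1{\mu_2-\lambda}+q_0(0,0)\left[\frac1\lambda+\frac{(\mu_1+\mu_2)^2}{\mu_1\mu_2(\mu_1+\mu_2-\lambda)}\right].
\]
For $\alpha>0$, setting $z_2=1$ in~\eqref{FE} shows that node~1 alone still has a rational generating function. The obstruction thus needs both failures and a second node, and any positive failure rate produces it.

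Theorems~\ref{sojourn} and~\ref{age} show that the rational expressions in~\cite[Thm.~1 and Eq.~(9)]{SDT} are not the transforms of this model for any $\alpha>0$. The stability condition $\lambda(1/\mu_1+1/\mu_2)<\eta$ stated there is sufficient but not necessary. For example, with $\mu_1=\mu_2=\gamma=1$ and $\alpha=0.5$, it allows $\lambda<1/3$, while the system is stable for all $\lambda<2/3$.

With infinite buffers, later nodes do not affect earlier ones. Our results therefore also describe the delay and the age at the output of node~2 in any longer line. We make no claim about end-to-end transforms for three or more nodes, or about the bufferless M/G/1 model of~\cite{SDT}. The impossibility results concern dependence on $s$. They do not exclude representations by definite integrals or infinite series, and they do not settle the nature of the AAoI as a function of $\lambda$.

\section{Conclusion}
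We solved the two-node exponential tandem with Markovian network-wide breakdowns in terms of the Riemann map of the domain~\eqref{dom}. In every stable system with a positive failure rate, no D-algebraic formula can give the sojourn time transform, and no rational formula can give the AoI transform. For fixed arrival rate, service rates, and availability, D-algebraic formulas for the AoI transform are also excluded outside a countable set of repair rates. Whether that exceptional set is empty remains open, as does the end-to-end problem for longer lines.

\end{document}
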